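# When ergodic-type iterations with nonincreasing weights have the Ritt property: nonlinear subordination in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $S$ be a nonexpansive self-mapping of a closed convex subset of a Hilbert space, with a fixed point. Let $M=\sum_{i\ge1}(\alpha_{i-1}-\alpha_i)S^i$, where $\alpha_0=1$, $\alpha_n\downarrow0$ and the weights $\alpha_{i-1}-\alpha_i$ are nonincreasing. We study the iteration $x_{n+1}=(1-\lambda)x_n+\lambda Mx_n$ with $0<\lambda<1$. We prove that $\|x_{n+1}-x_n\|=O(1/n)$ for all such $S$ and all starting points if and only if $\alpha_0+\dots+\alpha_{n-1}=O(n\alpha_n)$. This is a nonlinear counterpart of Dungey's subordination theorem. More generally, under a doubling condition we find the exact order of the worst-case residual, and show that plane rotations attain it. As a consequence, the fractional powers of a maximal monotone operator with a zero, constructed from Phillips's integral, generate semigroups with the smoothing effect. Unlike the linear theorem, the $O(1/n)$ estimate fails in $\ell^\infty$.

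Keywords: Nonexpansive mapping, ergodic-type iteration, subordination, Ritt property, fractional power, split variational inclusion.

*2020 MSC:* 47H09, 47H20, 47H25, 47J26.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. The mapping $S:C\to C$ is nonexpansive, that is, $\|Sx-Sy\|\le\|x-y\|$, and its fixed point set $\mathrm{Fix}(S)$ is nonempty.

In 1975, Baillon [1] proved that the Cesàro means of an orbit of $S$ converge weakly. In 1997, Shimizu and Takahashi [18] obtained strong convergence by using these means inside an anchored iteration:

$$x_{n+1}=\alpha_nu+(1-\alpha_n)\frac1{n+1}\sum_{i=0}^nS^ix_n. \tag{1.1}$$

In 2017, building on Wang et al. [19], Wen, Chen and Lu [20] replaced the uniform mean by variable coefficients. Their ergodic-type method for split variational inclusions and a family $\{S_i\}$ of nonexpansive mappings is

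$$x_{n+1}=\alpha_nf(x_n)+\sum_{i=1}^n(\alpha_{i-1}-\alpha_i)S_iy_n. \tag{1.2}$$

Here $f$ is a contraction and $y_n$ is an average of resolvent steps at $x_n$. In (1.2), $\alpha_n$ is both the anchor coefficient and the tail of the weights. The usual condition $\sum\alpha_n=\infty$ therefore forces the weights to have an infinite mean.

We ask what such heavy-tailed weights achieve when they are placed on the powers in (1.1). To isolate their effect we remove the anchor. Our standing assumption is

$$1=\alpha_0\ge\alpha_1\ge\cdots\to0,\qquad w_i:=\alpha_{i-1}-\alpha_i,\qquad w_1\ge w_2\ge\cdots. \tag{1.3}$$

For $x_0\in C$ and $\lambda\in(0,1)$ we consider

$$x_{n+1}=(1-\lambda)x_n+\lambda Mx_n,\qquad Mx=\sum_{i=1}^\infty w_iS^ix. \tag{1.4}$$

The series converges because the orbits of $S$ are bounded. The mappings $M$ allowed by (1.3) are the mixtures of the Cesàro means $(S+\dots+S^k)/k$.

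Since $M$ is nonexpansive, the results of Baillon and Bruck [2] and of Cominetti, Soto and Vaisman [8] give $\|x_n-Mx_n\|=O(n^{-1/2})$. Much more is known for *linear* $S$. In 2011, Dungey [10] showed that suitable weights of order $i^{-1-\gamma}$, $0<\gamma<1$, turn every power-bounded operator on a Banach space into a Ritt operator. This means a power-bounded operator $T$ with $\|T^{n+1}-T^n\|=O(1/n)$. His theorem is the discrete form of the result of Kato [16] and Yosida [21] that fractional powers generate analytic semigroups. See [6, 13] for later developments, and Cuny [9] for related criteria for completely monotone weights.

These proofs use the fact that iterating $M$ convolves the weights. That fact is false for nonlinear $S$, where $M$ need not even commute with $S$. We know of no earlier improvement of the exponent $1/2$ for (1.4) with arbitrary nonexpansive $S$.

Our purpose is to show that the linear rates nevertheless hold in Hilbert space. For $t>0$ put

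$$\psi(t)=\sum_{i\ge1}w_i\min\{i/t,1\},\qquad \mu(t)=\sum_{i\ge1}w_i\min\{i/t,1\}^2 .$$

Both functions equal $1$ on $(0,1]$ and decrease continuously and strictly to $0$ on $[1,\infty)$. Define the *rate function* $\rho$ by

$$\rho\big(1/\mu(t)\big)=\psi(t)\quad(t\ge1),\qquad \rho=1\ \text{ on }(0,1].$$

We say that $\rho$ is *doubling* if, for some $L\ge2$,

$$\rho(u)\le L\rho(2u),\qquad\forall u>0. \tag{1.5}$$

Under (1.3) we prove the following.

- If $\rho$ is doubling, then for fixed $\lambda\in(0,1)$ the worst-case residual of (1.4) has exact order $\rho(n)$ (Theorem 3.1).
- With no doubling hypothesis, the residual is $O(1/n)$ for every $S$ and $x_0$ if and only if $\sum_{i<n}\alpha_i=O(n\alpha_n)$ (Theorem 3.2).

We deduce a nonlinear version of the Kato–Yosida theorem for maximal monotone operators with a zero (Theorem 3.3), and we apply the results to the problem of [20] (Theorem 3.4). For the coefficients $\alpha_n=1/(2n)$ used in the experiments of [20], the exact order for (1.4) is $(\log n)/n$.

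All rates count applications of $M$. We claim no saving in evaluations of $S$ over Halpern's iteration, whose residual is already $O(1/n)$ [17].

## 2. Preliminaries

The definitions give $\mu\le\psi$, so $\rho(u)\ge1/u$ for $u\ge1$. The function $t\psi(t)$ is nondecreasing, and

$$\psi(n)=\frac1n\sum_{i=0}^{n-1}\alpha_i,\qquad \psi(n)\ge\frac{nw_n}{2},\qquad \mu(t)\ge\alpha_{\lfloor t\rfloor}. \tag{2.1}$$

Put $F=I-M$ and $T=I-\lambda F$, so that $x_n=T^nx_0$. For $x,y\in C$ define

$$e_k(x,y)=\|(x-S^kx)-(y-S^ky)\|,\qquad E(x,y)=\sum_{k\ge1}w_ke_k(x,y)^2,$$

$$D(x,y)=\frac{\|x-y\|^2-\|Tx-Ty\|^2}{\lambda(1-\lambda)}.$$

**Lemma 2.1.** *For $x,y\in C$,*

$$\|Fx-Fy\|^2\le E(x,y)\le D(x,y),\qquad \langle Fx-Fy,x-y\rangle\le\tfrac12D(x,y).$$

*Proof.* The first inequality follows from convexity of $\|\cdot\|^2$. The same convexity gives

$$\|Tx-Ty\|^2\le\sum_kw_k\|(1-\lambda)(x-y)+\lambda(S^kx-S^ky)\|^2\le\|x-y\|^2-\lambda(1-\lambda)E(x,y).$$

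Finally, $2\langle Fx-Fy,x-y\rangle=(1-\lambda)D(x,y)+\lambda\|Fx-Fy\|^2$. □

**Lemma 2.2.** *Let $x\in C$, $\xi_i=S^ix-x$ and $a_i=\|\xi_i\|^2$. If $v_1\ge v_2\ge\dots\ge0$ is summable, then for $k\ge1$,*

$$2\Big\langle\sum_{i\ge1}v_i\xi_i,\xi_k\Big\rangle\ge a_k\sum_{i\ge1}v_i-\sum_{i=1}^{k-1}v_ia_{k-i}.$$

*Proof.* Nonexpansiveness gives $\|\xi_i-\xi_k\|^2\le a_{|i-k|}$, that is, $2\langle\xi_i,\xi_k\rangle\ge a_i+a_k-a_{|i-k|}$. Multiply by $v_i$ and sum. The resulting lower bound is the stated one plus $\sum_{j\ge1}(v_j-v_{j+k})a_j$, which is nonnegative. □

The next lemma shows that the single vector $Fx$ controls the orbit of $x$ at every scale. The induction in its proof is a form of Erickson's bound for the renewal function [11].

**Lemma 2.3.** *For $x\in C$, $t\ge1$ and integers $1\le k\le t$,*

$$\psi(t)\,\|S^kx-x\|\le4\|Fx\|.$$

*Proof.* Let $r=\|Fx\|$ and $d=\max_{k\le t}\|\xi_k\|$. Lemma 2.2 with $v=w$ gives

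$$a_k\le2rd+\sum_{i<k}w_ia_{k-i},\qquad k\le t.$$

We claim that $a_k\le 2rd\,(k+t)/(t\psi(t))$ for $k\le t$. This follows by induction, because

$$\sum_{i<k}w_i(k-i+t)\le\sum_{i\ge1}w_i\big(k+t-\min\{i,t\}\big)=k+t-t\psi(t).$$

Hence $d^2\le4rd/\psi(t)$. □

**Lemma 2.4.** *Assume (1.5). For $t\ge1$ let $m_1=\sum_{i\le t}iw_i$ and $m_2=\sum_{i\le t}i^2w_i$. Then*

$$\frac{m_1}{\sqrt{m_2}}\le(L+1)\frac{\psi(t)}{\sqrt{\mu(t)}}.$$

*Proof.* Put $s=\sqrt{m_2/\mu(t)}$. Then $\mu(s)\le m_2/s^2+\alpha_{\lfloor t\rfloor}\le2\mu(t)$, so (1.5) gives $\psi(s)\le L\psi(t)$. Since $i/s\le\min\{i/s,1\}+i^2/s^2$, we obtain $m_1/s\le\psi(s)+\mu(t)\le(L+1)\psi(t)$. □

Our main estimate concerns the cyclic sum

$$\mathcal C(x,y,z)=\langle Fx,y-x\rangle+\langle Fy,z-y\rangle+\langle Fz,x-z\rangle.$$

This sum would be nonpositive if $F$ were the gradient of a convex function. For linear operators, three-point conditions of this kind imply analyticity of the semigroup [3]. We prove an approximate version on the set where $\|F\|$ is small. The averaging along an orbit in the proof goes back to [1].

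**Lemma 2.5.** *Let $x,y,z\in C$ have mutual distances at most $\ell$, and suppose that $\|Fx\|,\|Fy\|,\|Fz\|\le r$. Put $\mathcal E=E(x,y)+E(y,z)+E(z,x)$. Then*

$$\mathcal C(x,y,z)\le2\ell\sqrt{\mathcal E}. \tag{2.2}$$

*If (1.5) holds, there is a constant $K$, depending only on $L$, such that*

$$\mathcal C(x,y,z)\le K\Big[\frac{r^2}{\rho(u)}+\big(\ell\rho(u)+r\big)\sqrt{u\,\mathcal E}\Big],\qquad\forall u\ge1. \tag{2.3}$$

*Proof.* We have $\mathcal C(x,y,z)=\langle Fy-Fx,z-y\rangle+\langle Fz-Fx,x-z\rangle$. Together with Lemma 2.1, this gives (2.2).

To prove (2.3), we first work at one integer scale $s\ge1$. Split $F=F'+F''$, where

$$F'=\sum_{i\le s}w_i(I-S^i),\qquad F''=\sum_{i>s}w_i(I-S^i).$$

Write $b=y-x$, $\xi_i=S^ix-x$ and $\eta_k=S^ky-y$. Since $\psi(4s)\ge\psi(s)/4$, Lemma 2.3 gives

$$\|\xi_k\|,\ \|\eta_k\|\le d:=16r/\psi(s),\qquad k\le4s.$$

Expand $\|S^{k+i}y-S^ix\|^2\le\|S^ky-x\|^2$ and discard the term $\|\xi_i\|^2$. This yields

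$$-\langle\xi_i,b+\eta_k\rangle\le\langle b,\eta_k-\eta_{k+i}\rangle+\tfrac12\big(\|\eta_k\|^2-\|\eta_{k+i}\|^2\big)-\langle\xi_i,\eta_k-\eta_{k+i}\rangle. \tag{2.4}$$

For $k\in\mathbb Z$ let $g_k=s^{-2}\max\{s-|k-2s|,0\}$. These numbers sum to $1$, vanish unless $s<k<3s$, and satisfy

$$|g_k-g_{k-i}|\le i/s^2,\qquad \sum_k|g_k-g_{k-i}|\le2i/s.$$

Put $\bar\eta=\sum_kg_k\eta_k$ and

$$G=\sum_{s<k<4s}c_k(S^k-I),\qquad c_k=\sum_{i\le s}w_i(g_k-g_{k-i}).$$

Multiply (2.4) by $g_k$ and sum over $k$. For $i\le s$, the last two terms contribute at most $(2i/s)(d^2/2+d^2)$. Multiplying by $w_i$ and summing over $i\le s$, we get

$$\langle F'x,b+\bar\eta\rangle\le\langle Gy,b\rangle+3\psi(s)d^2. \tag{2.5}$$

Next, apply Lemma 2.2 at $y$ with $v_i=\min\{w_i,w_s\}$. Here $\sum_iv_i\eta_i=w_s\sum_{i\le s}\eta_i-F''y$. Using (2.1), we obtain for $1\le k<3s$

$$\langle F''y,\eta_k\rangle\le sw_sd^2+\tfrac12kw_sd^2\le5\psi(s)d^2. \tag{2.6}$$

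Insert (2.5) and (2.6) into the identity

$$\langle Fx,b\rangle=\langle F'x,b+\bar\eta\rangle+\langle F''x,b\rangle-\langle Fx,\bar\eta\rangle+\langle F''x-F''y,\bar\eta\rangle+\langle F''y,\bar\eta\rangle.$$

The result is

$$\langle Fx,y-x\rangle\le\langle F''x+Gy,y-x\rangle+8\psi(s)d^2+rd+d\,\|F''x-F''y\|.$$

Add the corresponding inequalities for $(y,z)$ and $(z,x)$. The three side vectors sum to zero, so we may subtract the fixed vector $F''x+Gx$ in each of the three inner products on the right. With an absolute constant $K_0$, this gives

$$\mathcal C(x,y,z)\le\frac{K_0r^2}{\psi(s)}+\Big(\ell+\frac{16r}{\psi(s)}\Big)\sum_{\text{pairs}}Z_s. \tag{2.7}$$

The sum runs over the three pairs of vertices, and for each pair

$$Z_s=\sum_{k>s}w_ke_k+\frac1{s^2}\Big(\sum_{i\le s}iw_i\Big)\sum_{s<k<4s}e_k.$$

Now we average over scales. Choose $t\ge1$ with $\mu(t)=1/u$, so that $\psi(t)=\rho(u)$. For $1\le s\le t$, we may replace $\psi(s)$ by $\rho(u)$ in (2.7). By the identity at the start of the proof, the resulting inequality also holds for $s=0$, with $Z_0=\sum_kw_ke_k$.

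Let $m_1,m_2$ be as in Lemma 2.4. Choose an integer $j\in[1,t]$ with probability $j^2w_j/m_2$, and put $s=\lfloor j/4\rfloor$. We bound the coefficient of $e_k$ in the mean of $Z_s$.

The first sum in $Z_s$ contains $e_k$ only when $j<4k$. It therefore contributes at most $w_k\min\{1,4km_1/m_2\}$.

The second sum contains $e_k$ only when $s\ge1$ and $k<j<4k$. In that case $k\le t$, $w_j\le w_k$ and $j\le7s$. It therefore contributes at most $3k\cdot49\,w_km_1/m_2$ for $k\le t$, and nothing for $k>t$.

By the Cauchy–Schwarz inequality, the mean of $Z_s$ is at most

$$151\frac{m_1}{m_2}\sum_{k\le t}kw_ke_k+\sum_{k>t}w_ke_k\le\Big(151\frac{m_1}{\sqrt{m_2}}+\sqrt{\mu(t)}\Big)\sqrt{\mathcal E}.$$

By Lemma 2.4 and $\mu\le\psi$, this is at most $152(L+1)\rho(u)\sqrt{u\,\mathcal E}$. Averaging (2.7) proves (2.3). □

## 3. Main results

**Theorem 3.1.** *Assume (1.3) and let $\lambda\in(0,1)$.*

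(i) *If (1.5) holds, there is a constant $K$, depending only on $L$, such that for every nonexpansive $S:C\to C$ with a fixed point, the sequence (1.4) satisfies*

$$\|x_n-Mx_n\|\le K\,\rho\big(\lambda(1-\lambda)n\big)\,\mathrm{dist}(x_0,\mathrm{Fix}(S)),\qquad\forall n\ge1.$$

(ii) *Whether or not (1.5) holds, for each $n\ge1$ there are a rotation $S$ of $\mathbb R^2$ and a point $x_0$ with $\mathrm{dist}(x_0,\mathrm{Fix}(S))=1$ such that*

$$\|x_n-Mx_n\|\ge\tfrac1{20}\,\rho(4\lambda n).$$

*Proof.* (i) In this proof, $K$ and $K_1$ depend only on $L$, and $K$ may change from line to line. Put $R=\mathrm{dist}(x_0,\mathrm{Fix}(S))$, which we may assume is positive. The numbers

$$r_n=\|Fx_n\|=\|x_{n+1}-x_n\|/\lambda$$

are nonincreasing. Moreover, $r_n\le2R$ and $\|x_n-x_k\|\le2R$.

Let $p=\log_2L\ge1$ and $\theta=1/(4p)$. Iterating (1.5) gives $\rho(u)\le(2U/u)^p\rho(U)$ for $u\le U$. Equivalently,

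$$u/U\le2\big(\rho(U)/\rho(u)\big)^{1/p},\qquad u\le U. \tag{3.1}$$

Fix an integer $N$ such that $U:=\lambda(1-\lambda)N\ge1$, and write $r=r_N$. For integers $h\ge1$ define

$$P(n,h)=\langle Fx_n,x_n-x_{n+h}\rangle,\qquad \Delta(n,h)=P(n,h)+P(n+h,h)-P(n,2h).$$

Let $\operatorname{Av}$ denote the mean over any $N$ consecutive indices $n\ge N$. We first show that

$$\operatorname{Av}\Delta(n,h)\le K\lambda h\,r^2\sigma^\theta\qquad\text{whenever }\sigma:=\lambda h\rho(U)\le1. \tag{3.2}$$

The points $x_{n+2h},x_{n+h},x_n$ have residuals at most $r$ and mutual distances at most $\ell=2\lambda hr$. Let $\mathcal C_n=\mathcal C(x_{n+2h},x_{n+h},x_n)$, and let $D_n$ be the sum of $D$ over the three pairs. By Lemma 2.1, the quantity $\mathcal E$ for this triple is at most $D_n$, and

$$\begin{aligned}\Delta(n,h)-\mathcal C_n&=\langle Fx_n-Fx_{n+h},x_n-x_{n+h}\rangle+\langle Fx_{n+h}-Fx_{n+2h},x_{n+h}-x_{n+2h}\rangle\\&\le\tfrac12D_n.\end{aligned}$$

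The sum of $D(x_n,x_{n+k})$ over consecutive $n$ telescopes, and $\|x_n-x_{n+k}\|\le\lambda kr$. Since $1/U\le\rho(U)$, it follows that

$$\operatorname{Av}D_n\le6(\lambda hr)^2/U\le6\lambda h\,r^2\sigma. \tag{3.3}$$

It remains to bound $\operatorname{Av}\mathcal C_n$. Put $\delta=\sigma^\theta\le1$, so that $\sigma\le\sigma^{1/p}=\delta^4$.

Suppose that $\delta\lambda h\ge1$, and choose $u\ge1$ with $\rho(u)=1/(\delta\lambda h)$. Then $\rho(U)/\rho(u)=\delta\sigma\le1$. Hence $u\le U$, and (3.1) gives $u/U\le2\delta^4$. By (2.3), (3.3) and concavity of the square root,

$$\operatorname{Av}\mathcal C_n\le K\lambda h\,r^2\big(\delta+\delta^{-1}\sqrt{u/U}\big)\le K\lambda h\,r^2\delta.$$

Suppose instead that $\delta\lambda h<1$. Then $\lambda h/\sqrt U\le\sqrt{\lambda h\sigma}\le\sqrt{\sigma/\delta}\le\delta$, and (2.2) and (3.3) give the same bound. This proves (3.2).

Next, we sum over dyadic scales, as in the sewing lemma [12]. Let $Q$ be a power of two with $\lambda Q\rho(U)\le1$. Then $\lambda Q\le U$, so $Q\le N$. Since $P(k,1)=\lambda r_k^2$, repeated bisection gives

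$$\lambda\sum_{k=n}^{n+Q-1}r_k^2=P(n,Q)+\sum_{h=1,2,4,\dots,Q/2}\ \sum_{j=0}^{Q/(2h)-1}\Delta(n+2hj,h),$$

where the double sum is empty if $Q=1$.

Average this identity over $N\le n<2N$. The left side is at least $\lambda Qr_{3N}^2$, and $P(n,Q)\le2Rr$. By (3.2), the scale $h$ contributes at most $K\lambda Qr^2(\lambda h\rho(U))^\theta$. These bounds form a geometric progression, so

$$r_{3N}^2\le\frac{2Rr_N}{\lambda Q}+K_1\big(\lambda Q\rho(U)\big)^\theta r_N^2. \tag{3.4}$$

Finally, put $q_n=r_n/\big(R\rho(\lambda(1-\lambda)n)\big)$, and fix $\varepsilon\in(0,1)$ with $K_1L^4\varepsilon^\theta\le1/4$. Let $N\ge1$ be arbitrary and $U=\lambda(1-\lambda)N$. Note that $\rho(U)\le L^2\rho(3U)$.

If $\rho(U)\le\varepsilon$, then $U\ge1$ and we can choose $Q$ with $\varepsilon/2<\lambda Q\rho(U)\le\varepsilon$. Then (3.4) gives

$$q_{3N}^2\le4L^4q_N/\varepsilon+q_N^2/4.$$

If $\rho(U)>\varepsilon$, then $q_{3N}\le2L^2/\varepsilon$. In both cases,

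$$q_{3N}\le\tfrac12q_N+4L^4/\varepsilon.$$

Since $q_1\le2$, we have $q_{3^k}\le8L^4/\varepsilon$ for all $k$. For $3^k\le n<3^{k+1}$ we have $q_n\le L^2q_{3^k}$, which proves (i).

(ii) Let $u=\max\{1,4\lambda n\}$, and choose $t\ge1$ with $\mu(t)=1/u$. On $\mathbb C=\mathbb R^2$, let $S$ be multiplication by $e^{\mathrm i/t}$, and let $x_0=1$. Then $M$ is multiplication by $\omega=\sum_kw_ke^{\mathrm ik/t}$, and $1-\operatorname{Re}\omega\le2\mu(t)$. Therefore

$$|1-\lambda+\lambda\omega|^n\ge\Big(1-\frac1{2n}\Big)^n\ge\frac12.$$

Lemma 2.3 with $k=\lfloor t\rfloor$ gives

$$|1-\omega|\ge\tfrac14\psi(t)\cdot2\sin\tfrac14\ge\tfrac1{10}\rho(4\lambda n).$$

The product of these two bounds gives (ii). □

**Theorem 3.2.** *Assume (1.3) and let $\lambda\in(0,1)$. The following statements are equivalent.*

(i) *There is a constant $c$ such that*

$$\sum_{i=0}^{n-1}\alpha_i\le c\,n\alpha_n,\qquad\forall n\ge1. \tag{3.5}$$

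(ii) *There is a constant $K$ such that, for every $H$ and $C$, every nonexpansive $S:C\to C$ with a fixed point and every $x_0\in C$, the sequence (1.4) satisfies*

$$\|x_n-Mx_n\|\le\frac{K\,\mathrm{dist}(x_0,\mathrm{Fix}(S))}{\lambda(1-\lambda)n},\qquad\forall n\ge1. \tag{3.6}$$

(iii) *For every linear isometry $S$ of a Hilbert space and every $x_0$, we have $\sup_nn\|x_{n+1}-x_n\|<\infty$.*

*Under* (i), *the constant $K$ can be chosen to depend only on $c$.*

*Proof.* Assume (i). By (2.1), for $t\ge1$ we have

$$\psi(t)\le\psi(\lfloor t\rfloor)\le c\,\alpha_{\lfloor t\rfloor}\le c\,\mu(t).$$

Thus $1/u\le\rho(u)\le c/u$ for $u\ge1$. Since $c\ge1$, the upper bound also holds for $u<1$. Hence (1.5) holds with $L=2c$, and Theorem 3.1(i) gives (ii).

Statement (ii) implies (iii) because $x_n-x_{n+1}=\lambda Fx_n$.

Assume (iii), and apply it to the orthogonal direct sum of the rotations in Theorem 3.1(ii). The uniform boundedness principle gives $\|FT^n\|=O(1/n)$, so $\rho(4\lambda n)=O(1/n)$. Since $\rho$ is monotone, there is $c_1\ge1$ with $\psi\le c_1\mu$.

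For $t=2c_1n$, split the sum defining $\mu(t)$ at $i=n$. This gives

$$\psi(t)\le c_1\mu(t)\le c_1\Big(\frac nt\psi(t)+\alpha_n\Big)=\tfrac12\psi(t)+c_1\alpha_n.$$

Hence $\psi(n)\le2c_1\psi(t)\le4c_1^2\alpha_n$, which is (3.5). □

We turn to continuous time. A maximal monotone operator $B$ generates a continuous semigroup $\{S(t)\}$ of nonexpansive mappings on $\overline{\operatorname{dom}B}$. Write $B^0x$ for the element of least norm in $Bx$. We use the following facts from [7, Chapters II–IV].

(a) Every continuous semigroup of nonexpansive mappings on a closed convex set is generated by a unique maximal monotone operator whose domain is dense in that set.

(b) A point $x$ lies in $\operatorname{dom}B$ if and only if $(x-S(t)x)/t$ stays bounded as $t\downarrow0$. In that case the quotient tends to $B^0x$, and $\|x-S(t)x\|\le t\|B^0x\|$.

(c) If $x\in\overline{\operatorname{dom}B}$ and $\langle B^0y-a,y-x\rangle\ge0$ for all $y\in\operatorname{dom}B$, then $a\in Bx$.

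For subdifferentials, Brézis's smoothing theorem [7] states that $S(t)$ maps into $\operatorname{dom}B$ for $t>0$, with speed $O(1/t)$ when a zero exists. This fails for general $B$. Barbu [4] obtained smoothing for a square root of $B$ defined through a second-order equation, and Hauer, He and Liu [15] extended that construction to other powers. The next theorem concerns a different construction, namely Phillips's subordination integral. We omit its normalizing factor $\gamma/\Gamma(1-\gamma)$.

**Theorem 3.3.** *Let $B$ be maximal monotone on $H$ with $B^{-1}(0)\neq\emptyset$. Let $\{S(t)\}$ be its semigroup on $C=\overline{\operatorname{dom}B}$, and let $0<\gamma<1$. For $\tau>0$ put*

$$F_\tau x=\int_0^\infty\frac{x-S(s)x}{\max\{s,\tau\}^{1+\gamma}}\,ds,\qquad x\in C.$$

*As $\tau\downarrow0$, the solutions of $u_\tau'=-F_\tau u_\tau$, $u_\tau(0)=x\in C$, converge locally uniformly in time to $S_\gamma(t)x$. Here $\{S_\gamma(t)\}$ is the semigroup of a maximal monotone operator $B_\gamma$ with $\overline{\operatorname{dom}B_\gamma}=C$, and*

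$$\int_0^\infty\frac{x-S(s)x}{s^{1+\gamma}}\,ds\in B_\gamma x,\qquad\forall x\in\operatorname{dom}B. \tag{3.7}$$

*For all $x\in C$ and $t>0$, we have $S_\gamma(t)x\in\operatorname{dom}B_\gamma$ and*

$$\|B_\gamma^0S_\gamma(t)x\|\le\frac{K_\gamma}t\,\mathrm{dist}(x,B^{-1}(0)), \tag{3.8}$$

*where $K_\gamma$ depends only on $\gamma$.*

*Proof.* Write $F_\tau=c_\tau(I-M_\tau)$ with $c_\tau=(1+1/\gamma)\tau^{-\gamma}$. Then $M_\tau$ is the mean of $S(s)$ against a nonincreasing probability density. The tail $\bar\alpha(s)$ of this density satisfies

$$(1+\gamma)^{-1}\min\{1,(\tau/s)^\gamma\}\le\bar\alpha(s)\le\min\{1,(\tau/s)^\gamma\}.$$

For an integer $j\ge1$, take $S=S(\tau/j)$ and $\alpha_i=\bar\alpha(i\tau/j)$. These coefficients satisfy (1.3). They also satisfy $\alpha_i\le2(n/\max\{i,1\})^\gamma\alpha_n$ for $i<n$. Hence (3.5) holds with a constant depending only on $\gamma$.

As $j\to\infty$, the corresponding nonexpansive mappings $M$ converge pointwise to $M_\tau$. Thus (3.6) holds for $M_\tau$, with distance measured to $B^{-1}(0)$. With $\lambda=c_\tau t/n$, this iteration is Euler's method for $u_\tau(t)$. Letting $n\to\infty$ gives

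$$\|u_\tau'(t)\|\le K_\gamma\,\mathrm{dist}(u_\tau(0),B^{-1}(0))/t. \tag{3.9}$$

Passing to the limit $j\to\infty$ in Lemma 2.3, with $\psi(k)\ge\alpha_k$, gives

$$\|x-S(s)x\|\le4\max\{s,\tau\}^\gamma\|F_\tau x\|,\qquad x\in C,\ s>0. \tag{3.10}$$

Next, we prove convergence. Let the common initial point $x_0$ lie in $\operatorname{dom}B$. By (b) and boundedness of its orbit, $r:=\sup_\tau\|F_\tau x_0\|<\infty$. Speeds along each flow are nonincreasing, so $\|F_\tau u_\tau(t)\|\le r$. All the trajectories stay in one ball about a zero of $B$.

Fix $0<\sigma<\tau<1/2$, and put $x=u_\sigma(t)$, $y=u_\tau(t)$ and $\kappa=\sqrt\tau$. The $O$-constants below do not depend on $\sigma$, $\tau$ or $t$. The mapping $\Phi=F_\sigma-F_\tau$ has a nonnegative kernel, supported in $[0,\tau]$ and bounded by $s^{-1-\gamma}$. In particular, $\Phi$ is monotone.

Applying (3.10) with $\sigma$ gives $\|x-S(s)x\|\le4r\max\{s,\tau\}^\gamma$. We use this for $s\le1$ and boundedness for $s>1$ to obtain

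$$\|\Phi x\|\le r+\|F_\tau x\|=O(\log(1/\tau)).$$

Let $z=(I+\kappa B)^{-1}y$ and $d=\sup_{s\le\kappa}\|y-S(s)y\|$, so that $d\le4r\kappa^\gamma$. Since $(y-z)/\kappa\in Bz$, monotonicity of $B$ gives

$$\begin{aligned}-d\|y-z\|&\le\tfrac12\|S(\kappa)y-z\|^2-\tfrac12\|y-z\|^2\\&\le-\frac1\kappa\int_0^\kappa\langle y-z,S(s)y-z\rangle\,ds\le-\|y-z\|^2+d\|y-z\|.\end{aligned}$$

Hence $\|y-z\|\le2d$. By (b), $\|\Phi z\|=O(\kappa^{\gamma-1}\tau^{1-\gamma})=O(\kappa^{1-\gamma})$. Monotonicity of $F_\tau$ and of $\Phi$ now gives

$$\begin{aligned}\frac12\frac{\mathrm d}{\mathrm dt}\|x-y\|^2&\le\langle\Phi x,y-x\rangle\le\|\Phi x\|\,\|y-z\|+\|\Phi z\|\,\|z-x\|\\&=O\big(\kappa^\gamma\log(1/\tau)+\kappa^{1-\gamma}\big).\end{aligned}$$

Thus $u_\tau$ is uniformly Cauchy on bounded time intervals. By density and nonexpansiveness, the same holds for every $x_0\in C$. The limit is a continuous semigroup of nonexpansive mappings, and (a) provides $B_\gamma$. The Lipschitz bound implied by (3.9) passes to the limit, and (b) then gives (3.8).

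Finally, let $x\in\operatorname{dom}B$, and let $a=\lim_{\tau\downarrow0}F_\tau x$ be the integral in (3.7). For $y\in\operatorname{dom}B_\gamma$, monotonicity of $F_\tau$ gives, in the limit,

$$\tfrac12\|S_\gamma(t)y-x\|^2-\tfrac12\|y-x\|^2\le-\int_0^t\langle a,S_\gamma(s)y-x\rangle\,ds.$$

Divide by $t$ and let $t\downarrow0$ to get $\langle B_\gamma^0y-a,y-x\rangle\ge0$. By (c), $a\in B_\gamma x$. □

We now return to the problem of [20]. Write $J^B=(I+B)^{-1}$.

**Theorem 3.4.** *Let $H_1,H_2$ be real Hilbert spaces. Let $B$ on $H_1$ and $B_1,\dots,B_m$ on $H_2$ be maximal monotone, let $A_j:H_1\to H_2$ be bounded linear operators, and let $S_1,S_2,\dots$ be nonexpansive on $H_1$. Suppose that*

$$\Omega=\{x:\ 0\in Bx,\ \ 0\in B_jA_jx\ \ \forall j,\ \ S_kx=x\ \ \forall k\}\neq\emptyset.$$

*Choose $\epsilon>0$ with $\epsilon\max_j\|A_j\|^2<2$, and positive numbers $\beta_1,\beta_2,\dots$ with sum $1$. Put*

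$$S=\sum_{j=1}^m\beta_jJ^B\big[I-\epsilon A_j^*(I-J^{B_j})A_j\big]+\sum_{k\ge1}\beta_{m+k}S_k.$$

*If (1.3) and (3.5) hold and $\lambda\in(0,1)$, then the sequence (1.4) converges weakly to a point of $\Omega$, and*

$$\|x_n-Sx_n\|\le\frac{K\,\mathrm{dist}(x_0,\Omega)}{\lambda(1-\lambda)n},$$

*where $K$ depends only on $c$.*

*Proof.* Let $G_j=I-J^{B_j}$ and $U_j=I-\epsilon A_j^*G_jA_j$. Since $G_j$ is firmly nonexpansive,

$$\|U_jx-U_jy\|^2\le\|x-y\|^2-\epsilon(2-\epsilon\|A_j\|^2)\|G_jA_jx-G_jA_jy\|^2. \tag{3.11}$$

Thus every mapping averaged in $S$ is nonexpansive and fixes each point of $\Omega$.

Let $y\in\Omega$ and $Sx=x$. By strict convexity of the ball about $y$ with radius $\|x-y\|$, each of these mappings fixes $x$. In particular, $\|x-y\|\le\|U_jx-y\|$. Then (3.11) gives $G_jA_jx=0$, and so $J^Bx=x$. Hence $\mathrm{Fix}(S)=\Omega$.

Lemma 2.3 with $t=1$ gives $\|x-Sx\|\le4\|Fx\|$ for all $x$. The estimate now follows from (3.6), and we also get $\mathrm{Fix}(M)=\Omega$. By the Krasnosel'skiĭ–Mann theorem [5], the iteration (1.4) converges weakly to a point of $\mathrm{Fix}(M)$. □

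## 4. Examples

We first evaluate the rate function for concrete coefficients, and then show that Theorem 3.2 does not extend to all Banach spaces.

**Example 4.1.** Besides (2.1), we have $\mu(n)=n^{-2}\sum_{i<n}(2i+1)\alpha_i$. These formulas give the orders in Table 1. In every row (1.3) holds and $\rho$ is comparable to a doubling function, so (1.5) holds as well. By Theorem 3.1, the last column is the exact order of the worst-case value of $\|x_n-Mx_n\|$, for fixed $\lambda\in(0,1)$ and $\mathrm{dist}(x_0,\mathrm{Fix}(S))\le1$.

Table 1: Exact worst-case orders for (1.4).

| $\alpha_n$ for $n\ge1$ | $\psi(t)$ | $\mu(t)$ | $\rho(n)$ |
|---|---|---|---|
| $1/\log(e+n)$ | $1/\log t$ | $1/\log t$ | $1/n$ |
| $(n+1)^{-\gamma}$, $0<\gamma<1$ | $t^{-\gamma}$ | $t^{-\gamma}$ | $1/n$ |
| $1/(2n)$, as in [20] | $(\log t)/t$ | $1/t$ | $(\log n)/n$ |
| $(n+1)^{-\gamma}$, $1<\gamma<2$ | $1/t$ | $t^{-\gamma}$ | $n^{-1/\gamma}$ |
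| $(n+1)^{-2}$ | $1/t$ | $(\log t)/t^2$ | $(n\log n)^{-1/2}$ |
| $(n+1)^{-\gamma}$, $\gamma>2$ | $1/t$ | $t^{-2}$ | $n^{-1/2}$ |
| $\max\{1-n/k,0\}$, $k$ fixed (Cesàro mean) | $1/t$ | $t^{-2}$ | $n^{-1/2}$ |

**Example 4.2.** Let $0<\gamma<1/2$ and $\sum_iw_iz^i=1-(1-z)^\gamma$. These weights satisfy (1.3) and (3.5), since $w_{i+1}/w_i=(i-\gamma)/(i+1)$ and $\alpha_n\asymp n^{-\gamma}$. By [10], they produce a Ritt operator from every linear contraction of a Banach space. We construct a nonexpansive mapping of $\ell^\infty$ for which they give no improvement on the order $n^{-1/2}$.

We use the random graph of Hammond and Sheffield [14]. Let $N_0,N_1,\dots$ be independent with law $w$, and draw an arrow from each $i\ge0$ to $i+N_i$. The probability that the paths starting at $i$ and $j$ never meet depends only on $|i-j|$. Call it $d_{|i-j|}$. Meeting is an equivalence relation, so these numbers satisfy the triangle inequality. Conditioning on $N_0$ gives

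$$d_k=\sum_{i\ge1}w_id_{|i-k|},\qquad k\ge1. \tag{4.1}$$

The probability $\pi_n$ that the path from $0$ visits $n$ is the coefficient of $z^n$ in $(1-z)^{-\gamma}$. It has order $n^{\gamma-1}$, so it is square summable. Two paths use distinct variables until they meet. Therefore

$$1-d_k\le\sum_{n\ge0}\pi_n\pi_{n+k}\to0\qquad(k\to\infty).$$

Since $d_{jk}\le jd_k$, every $d_k$ with $k\ge1$ is positive. Hence $\delta:=\inf_{k\ge1}d_k>0$.

For $i\ge0$ put $z_i=(d_{|i-k|})_{k\ge1}\in\ell^\infty$. By the triangle inequality and (4.1),

$$\|z_i\|=1,\qquad\|z_i-z_j\|=d_{|i-j|},\qquad z_0=\sum_{i\ge1}w_iz_i.$$

Give $X=\ell^\infty(\mathbb Z)\times\ell^\infty$ the maximum norm, so that $X$ is isometric to $\ell^\infty$. Let $V$ be the shift on $\ell^\infty(\mathbb Z)$. For $\|y\|\le\delta/2$ define

$$S(y,z_0)=(Vy,z_1),\qquad S(y,z_i)=(y,z_{i+1})\quad(i\ge1),\qquad S(0,0)=(0,0).$$

This mapping preserves distances on its domain. Extend each coordinate to a $1$-Lipschitz real function on $X$. The result is a nonexpansive mapping $S:X\to X$ that fixes the origin, and $M(y,z_0)=(Vy,z_0)$.

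Starting from the unit vector $x_0=(y,z_0)$, we obtain

$$\|x_n-Mx_n\|=\big\|(I-V)\big((1-\lambda)I+\lambda V\big)^ny\big\|.$$

The operator on the right has norm $2\max_k\binom nk\lambda^k(1-\lambda)^{n-k}$, which is of order $n^{-1/2}$. Thus the supremum of the residual over these starting points has order $n^{-1/2}$, and (3.6) fails in $\ell^\infty$.

**Remark 4.3.** Our results do not cover weights that are not monotone, or the unrelaxed iteration $\lambda=1$. When $\rho$ is not doubling, Theorem 3.2 shows that the rate $O(1/n)$ fails, but we have not determined the exact order.
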